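# The Value of Hindsight in Growth Optimal Investment with Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study universal investment on individual sequences in markets with $m$ assets, no short sales, and a common proportional transaction cost $\lambda\in(0,1)$. Price relatives may vanish, as in a horse race. The benchmark is the growth optimal policy of an i.i.d. market whose law is chosen in hindsight. Without costs, the minimax regret is logarithmic in the horizon. We show that with any positive cost and $m\ge6$ it is asymptotically at least $\log((m-3)/4)$ per period, while complete knowledge of the future is worth at most $\log m$. As $\lambda\to0$ and then $m\to\infty$, the regret per period is $\log(m/2)+o(1)$, and an explicit policy attains this rate. For every $\lambda$, the regret per period vanishes if and only if $m\le2$. The sharp rate rests on an inverse theorem: for small costs, every polytope is approximately the no-trade region of an i.i.d. market with auxiliary assets of small total weight.**

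***Index Terms*—Growth optimality, minimax regret, no-trade regions, proportional transaction costs, universal investment.**

## I. Introduction

This paper asks how much an investor who pays proportional transaction costs can gain by choosing a market model after the fact. The investor selects a law for the price relatives and then follows the policy that would be growth optimal if the market were independent and identically distributed (i.i.d.) with that law. A nonanticipating policy is universal if it matches the growth rate of the best such selection on every market sequence.

In frictionless i.i.d. markets the growth optimal policies are constant rebalanced portfolios, by the work of Kelly [1] and Breiman [2]; Algoet and Cover [3] treated stationary markets. Cover [4] constructed a policy that is universal for this class. Ordentlich and Cover [5] showed that the minimax regret over $n$ periods is $\frac{m-1}{2}\log n+O(1)$, and that horse races are the worst case.

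Blum and Kalai [6] extended Cover's guarantee to constant rebalanced portfolios that pay costs. With costs, however, these portfolios are no longer growth optimal. Iyengar and Cover [7] found the optimal policies for horse races with costs and gave a universal policy for horse race sequences. They suggested that horse races may be representative of general markets. Iyengar [8] obtained a universal policy for two assets, where the relevant policies keep the portfolio in an interval; see also [9]. For more assets, optimal policies are characterized by a Bellman equation [10]–[12], and we know of no published result deciding whether they can be matched universally.

We show that they cannot, and we determine the size of the gap. Throughout, all assets have the same cost rate $\lambda\in(0,1)$, and price relatives are allowed to vanish. A universal policy fails to exist as soon as there are three assets, whatever the cost. With many assets, choosing an i.i.d. law in hindsight is worth almost as much as knowing the future: the difference is at most $2+o(1)$ bits per period. In the limit of small costs the minimax regret per period is $\log(m/2)+o(1)$, although it is zero when $\lambda=0$.

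The reason is that an investor who pays costs leaves some positions untraded, so the portfolio carries memory. A horse race erases this memory in every period. Other markets can amplify it, so that successive digits of one model parameter determine successive bets.

Three ingredients have familiar sources. Boldrin and Montrucchio [13] showed that optimal policies in discounted concave growth models can be chaotic. They design the objective, whereas here it is fixed and only the law of returns can be chosen. Our nested interval argument is standard in one-dimensional dynamics [14]. We bound nonanticipating wealth by price systems inside the bid–ask spread, as in [15].

Section II describes the model and proves the inverse theorem for no-trade regions. Section III gives upper bounds on the regret and determines when a universal policy exists. Section IV proves the lower bounds for many assets. Section V lists what remains open.

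## II. Growth Optimal Policies in I.I.D. Markets

Dollar holdings are vectors $z\in\mathbb R^m_+$, with wealth $|z|=\sum_i z(i)$. A portfolio is a vector of holdings with $|z|=1$. We write $\|\cdot\|$ for the $\ell_1$ norm, $\circ$ for the coordinatewise product, and $e_i$ for the basis vectors. Logarithms are natural.

As in [7], selling a dollar of one asset pays for $\gamma=(1-\lambda)/(1+\lambda)$ dollars of another. The holdings attainable from $z$ form the set

$$F(z)=\Big\{h\ge0:\ \sum_i(h(i)-z(i))^+\le\gamma\sum_i(z(i)-h(i))^+\Big\}.\tag{1}$$

In period $t$ the investor chooses $h_t\in F(z_t)$, the market reveals $x_t\in\mathbb R^m_+\setminus\{0\}$, and $z_{t+1}=h_t\circ x_t$. The wealth after $n$ periods is $S_n=|z_{n+1}|$.

Call a positive vector $y$ a *shadow price* if $\min_i y(i)\ge\gamma\max_i y(i)$. Maximizing $y\cdot(h-z)$ over $[1,1/\gamma]^m$ shows that, for $h\ge 0$,

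$$h\in F(z)\iff y\cdot h\le y\cdot z\ \text{ for every shadow price }y.\tag{2}$$

Thus the graph of $F$ is a convex cone, and $F(h)\subset F(z)$ whenever $h\in F(z)$. The wealth left after moving from portfolio $z$ to portfolio $b$ is

$$w(b,z)=\min_y\frac{y\cdot z}{y\cdot b}\ \ge\ \max\{\gamma,\ 1-\|b-z\|/\gamma\}.\tag{3}$$

A *law* is a finitely supported distribution $P$ of a nonzero price relative vector $X$. It is *renewing* if some $e_i$ has positive probability, and *regular* if every $e_i$ does.

Let $\mathcal V$ consist of the finite concave functions on $\mathbb R_+^m\setminus\{0\}$ that satisfy $V(cz)=V(z)+\log c$ for $c>0$, and $V(h)\le V(z)$ for $h\in F(z)$. We set $V(0)=-\infty$. By (3), these functions are uniformly Lipschitz on the simplex, where their span is at most $\log(1/\gamma)$. The Bellman equation is

$$g+V(z)=\max_{h\in F(z)}U(h),\qquad U(h)=\boldsymbol E\,V(h\circ X).\tag{4}$$

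Its maximizers are the *optimal holdings* at $z$. The next two lemmas are of a standard kind [10]–[12]. We include proofs because our price relatives can vanish.

*Lemma 1:* For a renewing law, (4) has a solution $V\in\mathcal V$, unique up to an additive constant. A policy that always chooses optimal holdings maximizes $\boldsymbol E\log S_n$ to within $\log(1/\gamma)$ for every $n$. For a regular law $P$, the optimal holdings $\pi_P(z)$ are unique and positive.

*Proof:* The right side of (4) defines an operator from $\mathcal V$ to itself. Suppose $P(X=e_i)=p>0$. Since $V(h\circ e_i)=\log h(i)+V(e_i)$, the operator contracts the span of differences by the factor $1-p$. It therefore has a unique fixed point modulo constants.

Iterating (4) gives $\boldsymbol EV(z_{n+1})\le V(z_1)+ng$ for every nonanticipating policy, with equality for optimal holdings. The span bound gives the second claim. For a regular law, $U$ contains a positive multiple of each $\log h(i)$, which gives the third. □

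The contraction also shows that $\pi_P(z)$ is the limit of the optimal first trade as the horizon tends to infinity. We call $\pi_P$ the growth optimal policy of $P$.

Write $P_k\to P$ if the atoms can be listed, in lists of a common length, so that their probabilities converge and their locations converge to nonzero vectors. Continuous families of laws are understood in this sense.

*Lemma 2:* Let $P_k\to P$, with each $P_k$ renewing, and let the corresponding solutions $V_k$ be bounded at one point. Every subsequence has a further subsequence converging uniformly to a solution $V$ of (4) for $P$. Along it, if $z_k\to z\neq0$ and optimal holdings $h_k$ at $z_k$ converge to $h$, then $h$ attains the maximum in (4) at $z$.

*Proof:* A uniform limit $V\in\mathcal V$ exists by equicontinuity. We have $h\in F(z)$ and $\limsup U_k(h_k)\le U(h)$. If $h'\in F(z)$ is positive and $c<1$, then eventually $ch'\in F(z_k)$, and $U_k(ch')\to U(h')+\log c$. Such points approach the supremum of $U$ on $F(z)$. Hence $U_k(h_k)\to U(h)=\max_{F(z)}U$, and (4) passes to the limit. □

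In particular, $\pi_{P_\theta}(z)$ is jointly continuous for a continuous family of regular laws.

*Corollary 1:* Let $P_\theta$ be a continuous family of renewing laws on $m_0\le m$ assets, indexed by a compact interval. Suppose an open condition on $(\theta,z,h)$ holds for all optimal $h$, as $(\theta,z)$ ranges over a compact set with $z\ne0$. Then it also holds for some continuous family of regular laws on $m$ assets.

*Proof:* Let the additional assets pay zero. Buying them is strictly suboptimal, so the optimal holdings at the original portfolios are unchanged. Now mix in the uniform law on $e_1,\dots,e_m$ with a small weight and apply Lemma 2. □

The first theorem shows how varied growth optimal policies can be.

*Theorem 1:* Let $N\ge1$ and $0<\epsilon<1$. There is $\lambda_0>0$ with the following property. Let
$$C=\{b\in\mathbb R^k_+:|b|=1,\ a_l\cdot b\le0,\ l=1,\dots,N\}$$
be nonempty, where $a_l\in[-1,1]^k$. There is a renewing law on $k+N+1$ assets, depending continuously on $(a_l)$, such that for $0<\lambda\le\lambda_0$, every portfolio $z$ in the first $k$ assets, and every optimal $h$ at $z$,

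$$\sum_{i\le k}h(i)>1-\epsilon,\qquad \max_l\sum_{i\le k}a_l(i)h(i)<\epsilon,\qquad\|h-z\|<\min_{b\in C}\|b-z\|+\epsilon.\tag{5}$$

*Remark 1:* Up to these errors, the optimal policy does not trade inside $C$, and otherwise makes the smallest trade that reaches $C$. By Corollary 1, for each such $\lambda$ the law can be made regular.

*Proof:* Put $\eta=\epsilon/(4N+4)$. Add $N$ slack assets, and call the first $k+N$ assets the field. Call the last asset $*$. On the field define $\tilde a_l=(a_l,e_l/\eta)$, and let $\tilde C$ be the set of field portfolios annihilated by every $\tilde a_l$.

With probability $\eta$, let $X=e_*$. Otherwise, $*$ pays nothing and the field pays one of the $2N$ vectors $\mathbf 1\pm\eta^2\tilde a_l$, chosen uniformly. All their coordinates are at least $1-\eta$. If $h=(h_Fb,h_*)$, where $b$ is a field portfolio, then

$$L(h):=\boldsymbol E\log(h\cdot X)=\eta\log h_*+(1-\eta)\log h_F+\frac{1-\eta}{2N}\sum_l\log\big(1-\eta^4(\tilde a_l\cdot b)^2\big).\tag{6}$$

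Let $v$ be the maximum of $V$ over field portfolios, and put $c_0=\eta V(e_*)+(1-\eta)v$. Clearly $U\le L+c_0$. We claim that equality holds when $b\in\tilde C$.

From any field portfolio, feasible holdings satisfy $h_F+h_*/\gamma\le1$. Thus
$$g+v\le L_0+c_0,\qquad L_0=\eta\log(\gamma\eta)+(1-\eta)\log(1-\eta).$$
Let $v'$ be the minimum of $V(b\circ x)$ over $b\in\tilde C$ and field outcomes $x$. Each such $b\circ x$ is a portfolio that dominates $(1-\eta)b$. The holdings $((1-\eta)b,\gamma\eta)$ are therefore attainable from it, and
$$g+v'\ge L_0+c_0-(1-\eta)(v-v').$$
The two inequalities give $v'=v$, which proves the claim.

Now take $b^0\in C$ nearest to $z$. Append the slack coordinates $-\eta a_l\cdot b^0$, rescale to total weight $1-\eta$, and give weight $\eta$ to $*$. The resulting portfolio $\hat b$ has field composition in $\tilde C$, and $\|\hat b-b^0\|\le2(N+1)\eta=\epsilon/2$. By the claim, every optimal $h$ at $z$ satisfies
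$$L(h)\ge\log w(\hat b,z)+L(\hat b).$$
Since $\hat b$ maximizes $L$ over portfolios, it follows that

$$|h|\ge w(\hat b,z)\ge\gamma,\qquad L(h/|h|)\ge L(\hat b)+\log\gamma.\tag{7}$$

As $\lambda\to0$, (6) and (7) force $h_*\to\eta$ and $\tilde a_l\cdot b\to0$, at rates depending only on $N$ and $\eta$. Each slack holding is then at most $\eta+o(1)$. This gives the first two inequalities in (5).

Let $\tau$ and $\tau'$ be the amounts sold in reaching $h$ and $w(\hat b,z)\hat b$. Then $|h|\le1-(1-\gamma)\tau$ and $w(\hat b,z)=1-(1-\gamma)\tau'$. By (7), $\tau\le\tau'$, so
$$\|h-z\|\le2\tau'\le\|\hat b-z\|+2(1-\gamma).$$
This gives the third inequality. □

## III. Universal Investment in General Markets

The market sequence $x_1,x_2,\dots$ is now arbitrary. Let $S_n^*$ be the supremum, over regular laws $P$, of the wealth generated by $\pi_P$. The minimax regret is

$$R_n=\sup_{z_1}\ \inf_{\hat\pi}\ \sup_{x_1,\dots,x_n}\log\frac{S_n^*}{\hat S_n}.$$

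Here $\hat\pi$ ranges over nonanticipating policies, $\hat S_n$ is its wealth, and all policies start from the same known portfolio $z_1$. Write $\underline r(m,\lambda)$ and $\overline r(m,\lambda)$ for the lower and upper limits of $R_n/n$.

Without costs, $S_n^*$ is Cover's benchmark. On horse race sequences every $\pi_P$ is a stationary Markov policy, so [7, Theorem 7] gives logarithmic regret there. For general sequences we have the following upper bounds.

*Theorem 2:* Let $m\ge2$ and $\epsilon=m^{-1/6}$. Then $R_n\le n\log m$, and this bound holds even against a benchmark that knows the whole sequence. Moreover,

$$R_n\le1+n\log\left[\frac{m}{1-\epsilon}\left(\frac{1+\lambda}{2}+\frac\epsilon\gamma\right)\right].\tag{8}$$

The bound (8) is achieved by rebalancing in period $t$ to $(1-\epsilon)\mathbf 1/m+\epsilon x_{t-1}/|x_{t-1}|$, where $x_0=z_1$.

*Proof:* Put $\gamma_{ii}=1$ and $\gamma_{ij}=\gamma$ for $i\ne j$. Define $M_{n+1}=\mathbf 1$ and $M_t(i)=\max_j\gamma_{ij}x_t(j)M_{t+1}(j)$. Each $M_t$ is a shadow price, so $M_t\cdot z_t$ is nonincreasing under any sequence of trades. Consider the policy that keeps the fraction $1/m$ of each holding and sends the fraction $1/m$ to each other asset. It reduces $M_t\cdot z_t$ by at most a factor $m$ per period. This proves the first bound.

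For (8), fix a regular law and normalize so that $|x_t|=|z_t|=1$ for all $t$. Let $h_t=\pi_P(z_t)$, let $\tau_t$ be the amount sold, and let $W_t=h_t\cdot x_t\in(0,1]$. Since $h_t\in F(h_t)$, (4) gives $V(h_t)\ge V(z_t)$. Also $h_t\ge W_tz_{t+1}$ and $|h_t|\le1-(1-\gamma)\tau_t$. By (2), $h_t\in F(c_tz_{t+1})$, where
$$c_t=W_t+\frac{|h_t|-W_t}{\gamma}\le1+\frac{1-\gamma}{\gamma}(1-\tau_t-W_t).$$
Hence $V(z_t)-V(z_{t+1})\le\frac{1-\gamma}\gamma(1-\tau_t-W_t)$. The span of $V$ is at most $\log(1/\gamma)\le(1-\gamma)/\gamma$, so

$$\sum_{t=1}^n(\tau_t+W_t)\le n+1.\tag{9}$$

Put $k_t=x_{t-1}\cdot x_t$ and $W_0=1$. Since $z_t\le x_{t-1}/W_{t-1}$,
$$W_t\le k_t/W_{t-1}+\gamma\tau_t.$$
By (3), the proposed policy has one-period return $\hat W_t\ge\gamma((1-\epsilon)/m+\epsilon k_t)$. Thus
$$u_t:=\frac{\gamma(1-\epsilon)W_t}{m\hat W_t}\le\min\Big\{W_t,\ \frac1{m\epsilon k_t}\Big\}.$$

Let $\phi_t=\epsilon$ if $W_t<\epsilon^2$, and $\phi_t=1$ otherwise. Set $u_t'=u_t\phi_{t-1}/\phi_t$, so that $\prod u_t\le\prod u'_t$. If $W_t<\epsilon^2$ or $W_{t-1}<\epsilon^2$, then $u'_t\le\epsilon$. Otherwise $u_t'=u_t$. In that case, $k_t\ge\epsilon^4$ gives $u_t\le\epsilon$, while $k_t<\epsilon^4$ gives $W_t\le\gamma\tau_t+\epsilon^2$. In every case,
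$$u_t'\le\frac{\gamma}{1+\gamma}(\tau_t+W_t)+\epsilon.$$
By (9) and the arithmetic–geometric mean inequality, $\prod u_t\le e\,(\gamma/(1+\gamma)+\epsilon)^n$. Since $1/(1+\gamma)=(1+\lambda)/2$, this is (8). □

All our lower bounds use one construction. It combines a random market in which no nonanticipating investor can grow with a family of laws, one of which bets correctly on each sample path.

Let $\alpha_1,\alpha_2,\dots$ be a finite Markov chain with a fixed initial state and transition probabilities $q_{\alpha\beta}$. On the transition $\alpha\to\beta$ the market pays $x^{\alpha\beta}$. Assume there are shadow prices $y^\alpha$ such that

$$\sum_\beta q_{\alpha\beta}\,y^\beta\circ x^{\alpha\beta}\le y^\alpha.\tag{10}$$

Let $P_\theta$ be a continuous family of regular laws indexed by a compact interval $\Theta$. Fix a vector $0\le\nu\le\mathbf 1$ with $\nu\cdot x^{\alpha\beta}>0$ on every transition, and normalize holdings by $\nu\cdot z=1$. For each state $\alpha$, choose a set $Z_\alpha$ of normalized holdings, a compact interval $I_\alpha$, and a continuous real function $\xi_\alpha(\theta,z)$, called the *phase*. Say that $(\theta,z)$ *fits* $\alpha$ if $z\in Z_\alpha$ and $\xi_\alpha(\theta,z)\in I_\alpha$.

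For a transition $\alpha\to\beta$, write $\pi_{P_\theta}(z)\circ x^{\alpha\beta}=Wz'$ with $z'$ normalized, and put $\xi'=\xi_\beta(\theta,z')$.

*Lemma 3:* Suppose that $z_1\in Z_{\alpha_1}$ and that $\xi_{\alpha_1}(\cdot,z_1)$ maps $\Theta$ onto $I_{\alpha_1}$. Suppose also that there are constants $c_\alpha$ such that every possible transition $\alpha\to\beta$ has the following two properties for pairs fitting $\alpha$.

1. There is one value of the phase in $I_\alpha$ at which always $\xi'<\min I_\beta$, and another at which always $\xi'>\max I_\beta$.
2. If $\xi'\in I_\beta$, then $z'\in Z_\beta$ and $\log W\ge c_\alpha$.

Then $\underline r\ge\liminf_n\frac1n\sum_{t=1}^n\boldsymbol Ec_{\alpha_t}$.

*Proof:* Fix a path of the chain. The normalized holdings $z_t(\theta)$ are continuous in $\theta$. We construct nested compact intervals $J_t$ on which $(\theta,z_t(\theta))$ fits $\alpha_t$ and the phase takes every value in $I_{\alpha_t}$. Start with $J_1=\Theta$. By property 1, the next phase takes values on both sides of $I_{\alpha_{t+1}}$ as $\theta$ ranges over $J_t$. Some compact subinterval $J_{t+1}$ is therefore mapped exactly onto $I_{\alpha_{t+1}}$, and property 2 completes the induction.

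A parameter in $\bigcap_tJ_t$ shows that $\log S_n^*\ge\sum_{t\le n}c_{\alpha_t}-O(1)$.

For any nonanticipating policy with holdings $\hat z_t$, (2) and (10) make $y^{\alpha_t}\cdot\hat z_t$ a nonnegative supermartingale. Hence $\boldsymbol E\log\hat S_n\le\log\boldsymbol E\hat S_n\le O(1)$, uniformly over policies. The worst-case regret is at least the expected regret. □

*Remark 2:* The supermartingale is almost surely bounded. Thus, when the time average of $c_{\alpha_t}$ has a positive limit, every nonanticipating policy falls exponentially behind the benchmark with probability one, even if it knows the Markov chain.

We can now determine when universal investment is possible.

*Theorem 3:* Let $0<\lambda<1$. For $m=2$, $R_n=O(\log n)$. For every $m\ge3$, $\underline r(m,\lambda)>0$.

*Remark 3:* The two-asset statement is essentially due to Iyengar [8]. We give a short proof in the present setting. The lower bound uses only a one-parameter family of laws.

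*Proof:* Let $m=2$. An optimal trade that sells asset 1 maximizes the strictly concave function $U$ along a budget line of fixed slope. By homogeneity, it ends at a fixed portfolio. The same is true of sales of asset 2. Thus $\pi_P$ moves the weight of asset 1 to the nearest point of an interval. As a map of holdings, an interval policy is continuous and piecewise linear with nonnegative coefficients, and hence monotone.

For $n\ge2$, round both endpoints toward $1/2$, to multiples of $1/(2n)$. At any $z$, the new target $b'$ and the old target $b$ satisfy $b'\ge(1-1/n)b$. By (3), $w(b',z)\ge w(b,z)/(1+1/(\gamma n))$. By monotonicity, the rounded policy retains at least the fraction $e^{-1/\gamma}/4$ of the final wealth. Dividing the initial wealth equally among the at most $(2n+1)^2$ rounded policies gives $R_n=O(\log n)$.

For the lower bound we use three assets, numbered $0,1,2$. Put $\delta=\min\{1,\log(1/\gamma)\}/100$ and $\Theta=[e^{-4\delta},e^{-2\delta}]$. We choose a small $\kappa>0$, and afterward a small $\eta>0$. With $a=\kappa/\theta$, define the renewing law

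$$X=\begin{cases}(1,\ 0,\ \gamma a)&\text{with probability }1-\eta,\\(0,\ (1+\kappa)\gamma,\ 1)&\text{with probability }\eta(1-\kappa^2),\\(0,\ 1,\ 0)&\text{with probability }\eta\kappa^2.\end{cases}$$

Write $z=(1,\eta p)$ and $h=(1+\eta c,\eta u)$, where $p,u\in\mathbb R_+^2$. We first solve the problem that arises as $\eta\to0$, then justify the limit, and finally construct the Markov market.

*Step 1: The limiting problem.* Consider maximizing $c+\Phi(u)$, where

$$\Phi(u)=(1-\kappa^2)\log\big((1+\kappa)\gamma u_1+u_2\big)+\kappa^2\log u_1+au_2,\tag{11}$$

subject to $c+y\cdot u\le y\cdot p$ for all shadow prices $(1,y)$. The constraint implies $c\le|p|-|u|$, and $\Phi$ is strictly concave. The maximizer therefore exists, is unique, and is continuous in $(\theta,p)$.

By concavity, a feasible pair is the maximizer if some shadow price $(1,y)$ satisfies $c+y\cdot u=y\cdot p$ and $y\ge\nabla\Phi(u)$, with equality where $u_i>0$. We solve the problem in three states. In each, the phase is $\xi=B/\theta$.

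*Bet.* Here $p=(B/\gamma,0)$ and $\xi\in[e^{-\delta},e^\delta]$, so $\gamma<B<1$. Take $c=0$ and $u=(v/\gamma,B-v)$, with the best $v\in(0,B]$. The derivative of $\Phi$ in $v$ is
$$\kappa\left(\frac{1-\kappa^2}{B+\kappa v}+\frac\kappa v-\frac1\theta\right).$$
For small $\kappa$, it follows that $v=B$ at the left endpoint of the phase interval, and $v=O(\kappa)$ at the right endpoint. Optimality is certified by $y_1=\partial_1\Phi$ and $y_2=y_1/\gamma$, because $y_2=1/B+O(\kappa)\in(1,1/\gamma)$.

*Sell.* Here $p=(p_1,B)$, with $1/20\le\gamma p_1\le1$ and $\xi\in[e^{7\delta},e^{13\delta}]$, so $1<B<1/\gamma$. Take $u_2=B$ and solve $\partial_1\Phi=\gamma$. This gives $u_1=O(\kappa^2)$ and $c=\gamma(p_1-u_1)>1/25$. The certificate is $y=\nabla\Phi=(\gamma,\,1/B+O(\kappa))$.

*Wait.* Here $p=(0,B)$ and $\xi\in[e^{8\delta},e^{12\delta}]$. Take $c=0$ and $u=(\gamma fB,(1-f)B)$, where $f=f(\xi)$ solves
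$$\frac{\kappa^2}{f}=\frac{(1-\kappa^2)\omega}{1-\omega f}+\kappa\xi,\qquad\omega=1-(1+\kappa)\gamma^2>0.$$
The function $f$ is strictly decreasing, and $f=\kappa^2(1+O(\kappa))/(1-\gamma^2)$. The certificate is $y=\nabla\Phi$, for which $\gamma y_1=y_2=1/B+O(\kappa)\in(\gamma,1)$.

*Step 2: Convergence to this solution.* Normalize $V(e_0)=0$. Selling everything for asset 0, or buying everything with it, gives

$$\log\big(z(0)+\gamma z(1)+\gamma z(2)\big)\le V(z)\le\log\big(z(0)+(z(1)+z(2))/\gamma\big).\tag{12}$$

The holdings $(1-\eta,\gamma\eta/2,\gamma\eta/2)$ show that $g\ge-o(1)$ as $\eta\to0$. Also, $U(h)\le(1-\eta)\log(h(0)+ah(2))+O(\eta)$ when $|h|\le1$. From a portfolio with $z(0)=0$ we have $h(0)+ah(2)\le\gamma$, provided $a\le\gamma$. Therefore $V(z)=\log(\gamma|z|)+o(1)$, uniformly when $z(0)=0$. Consequently,

$$U(h)=(1-\eta)V(1+\eta c,\,0,\,\eta\gamma au_2)+\eta\big[\log(\gamma\eta)+\Phi(u)-au_2+o(1)\big].\tag{13}$$

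By (12), the value of $V$ in (13) lies between $\log(1+\eta c)$ and $\log(1+\eta(c+au_2))$. Since $c\le|p|-|u|$, optimal pairs $(c,u)$ remain bounded for bounded $p$.

At $p=0$, these bounds show that any limit $u$ of optimal positions satisfies
$$\Phi(u)-|u|/\gamma\ \ge\ \max_{u'}\{\Phi(u')-au_2'-|u'|/\gamma\}.$$
As $\kappa\to0$ this forces $u\to(0,\gamma)$, the unique maximizer of $\log(\gamma u_1+u_2)-|u|/\gamma$. For small $\kappa$, and then small $\eta$, an optimal trade from $e_0$ thus buys at least $\eta\gamma/2$ of asset 2. The same holdings are attainable from $(1-t/\gamma,0,t)$ for $0\le t\le\eta\gamma/2$, so $V$ vanishes at these points.

It follows that the upper bound $\log(1+\eta(c+au_2))$ is exact when $c$ is bounded, $au_2\le1/4$, and $\eta$ is small. This covers the solutions in Step 1. By (13), every optimal pair in the three states is within $o(1)$ of the optimal value of the limiting problem. By compactness and uniqueness, optimal pairs converge uniformly to the solutions in Step 1.

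*Step 3: The Markov market.* Put $f_0=f(e^{10\delta})$. Asset 0 always pays 1. The other payoffs, and the next phase in the limit $\eta\to0$, are as follows.

| Transition | Probability | $(x(1),x(2))$ | Next phase |
|---|---|---|---|
| bet → bet | $1/2$ | $(3/2,\ 0)$ | $3v/(2\theta)$ |
| bet → sell | $1/2$ | $(1/2,\ 3/2)$ | $3(B-v)/(2\theta)$ |
| sell → wait | $1$ | $(0,\ 1)$ | $\xi$ |
| wait → wait | $1-f_0$ | $(0,\ 1/(1-f_0))$ | $\xi(1-f(\xi))/(1-f_0)$ |
| wait → bet | $f_0$ | $(e^{-10\delta}/(\gamma^2f_0),\ 0)$ | $e^{-10\delta}\xi f(\xi)/f_0$ |

Condition (10) holds with shadow price $(1,\gamma,1)$ in the bet and sell states, and $(1,1/\gamma,1)$ in the wait state.

In every row, the endpoints of the current phase interval are sent strictly to opposite sides of the next interval. The first two rows use the endpoint values of $v$. The third uses the inclusion of the intervals, the fourth the strict monotonicity of $f$, and the fifth $f/f_0=1+O(\kappa)$.

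The zero payoffs give the required form of $p$ in the bet and wait states. If the second row lands in the sell interval, then $B-v\le\frac23e^{14\delta}B$. The new position then satisfies $\gamma p_1'=v/2\in[1/10,1/2]$, strictly inside the required range. Finally, start in the bet state with $B=e^{-3\delta}$. The initial phase then covers $[e^{-\delta},e^\delta]$.

Fix $\kappa$. The chain is irreducible, and its stationary probability $\varpi$ of selling is positive and independent of $\eta$. For small $\eta$, all the strict inequalities above hold for the optimal holdings. Moreover, $\log(1+\eta c)>\eta/30$ in the sell state, and $\log(1+\eta c)>-\eta\varpi/60$ in the other states. Corollary 1 transfers these conditions to regular laws on any $m\ge3$ assets. Lemma 3 with $\nu=e_0$ gives $\underline r\ge\eta\varpi/60>0$. □

## IV. Universal Investment with Many Assets

To obtain regret of order $\log m$, we modify a horse race slightly. Along with the winning horse, one spare asset survives with a small payoff. The share of the spare in the resulting portfolio depends on the size of the winning bet. We construct laws under which this share selects the next bet.

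Fix $0<\delta\le1/100$, and let $\Theta=I=[1,1+\delta]$. Some assets are designated as horses. Each horse $i$ has a spare $\mu(i)$, which is not a horse, and a set $N(i)$ of $d\ge2$ other horses. Given $0<\sigma\le\delta$ and $0<s_0\le\sigma/d$, consider the portfolios

$$z=(1-s)e_i+se_{\mu(i)},\qquad s=s_0\xi/\theta,\qquad\theta,\xi\in I.\tag{14}$$

*Lemma 4:* Let $P_\theta$ be a continuous family of renewing laws on at most $m$ assets. Suppose that for each $i$ and $j\in N(i)$ there is $\xi_{ij}\in I$ such that, for every $\theta$, all optimal holdings at (14) satisfy

$$|h(\mu(j))/\sigma-1|<\delta\qquad\text{for every }\xi\in I,\tag{15}$$

$$h(j)>\gamma(\tfrac12-2\delta),\qquad\max_{l\in N(i)\setminus\{j\}}h(l)<\gamma/8\qquad\text{when }\xi=\xi_{ij}.\tag{16}$$

Then $\underline r(m,\lambda)\ge\log((1-8\delta)d/2)$.

*Proof:* By Corollary 1 we may assume the laws are regular. Put $\Gamma=d(\frac12-2\delta)/(1+\delta)^2$. After horse $i$ wins, draw the next winner $j$ uniformly from $N(i)$, and let the market pay
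$$x^j=(d/\gamma)e_j+(\Gamma s_0/\sigma)e_{\mu(j)}.$$
Since $\Gamma s_0/\sigma\le1$, condition (10) holds with $y^i(i)=\gamma$ and all other coordinates of $y^i$ equal to 1.

Use $\nu=\mathbf 1$ and the phase $\xi$ in (14), and let $Z_i$ be the segment joining $e_i$ to $e_{\mu(i)}$. With $W=h\cdot x^j$, the next phase is
$$\xi'=\frac{\theta\,\Gamma\,h(\mu(j))}{\sigma W}.$$
At $\xi=\xi_{ij}$, (15) and (16) give $\xi'<1$. At $\xi=\xi_{il}$ with $l\ne j$, they give $W<d/8+\delta\Gamma<\Gamma/2$, so $\xi'>1+\delta$. Whenever $\xi'\in I$,
$$W\ge\Gamma\,\frac{1-\delta}{1+\delta}\ge(1-8\delta)\frac d2.$$
Starting with $s=s_0$ makes the initial phase equal to $\theta$. Lemma 3 applies. □

The first application holds at every cost level. It perturbs a race between two stables, within which the investor is nearly indifferent among the horses.

*Theorem 4:* For every $0<\lambda<1$ and $m\ge6$,
$$\log\frac{m-3}{4}\le\underline r(m,\lambda)\le\overline r(m,\lambda)\le\log m.$$

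*Proof:* The upper bound is in Theorem 2. Let $k=\lfloor m/2\rfloor-1$. Form two stables $A$ and $B$, each with a spare, numbered 0, and horses $1,\dots,k$. For each horse, $\mu(i)$ is the spare of its own stable, and $N(i)$ consists of the horses of the other stable. Thus $d=k$.

Choose distinct $\xi_1,\dots,\xi_k\in I$, and put $t(\xi)=(\xi+2)/(\xi+1)$. Define nonnegative vectors, all zero at the spare, by $c^0=0$, $c^1(j)=2t(\xi_j)$, and $c^2(j)=4-t(\xi_j)^2$. Then

$$\frac{c^1(j)}{\xi+1}+\frac{c^2(j)}{\xi+2}=\frac{4+t(\xi)^2-(t(\xi)-t(\xi_j))^2}{\xi+2}.\tag{17}$$

At $\xi=\xi_j$, horse $j$ is the unique maximizer of (17).

Let $\varepsilon=2s_0/\theta$ and $0<\rho\le\gamma^2/8$. Write vectors as pairs, one part for each stable. Let $P_0$ be uniform on $(\mathbf 1,0)$ and $(0,\mathbf 1)$. Let $Q$ give probability $(1-\delta)/2$ to $(\mathbf 1-e_0,0)$, probability $\delta/6$ to each of
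$$(e_0+l\varepsilon\mathbf 1,\ \rho\varepsilon c^l),\qquad l=0,1,2,$$
and the same probabilities to the vectors obtained by exchanging the stables. The law $P_\theta=(1-q)P_0+qQ$ is renewing.

We let $q\to0$, then $s_0\to0$, then $\rho\to0$. Below, $o(1)$ refers to $q\to0$, and $K$ denotes constants depending only on $\gamma$ and $\delta$. All estimates are uniform in $\theta$ and $\xi$.

*Step 1: Expansion of the objective.* By uniqueness, $V$ is symmetric in the stables. Write $V(a,0)=qv(a)$ for portfolios $a$ within a stable, and normalize so that $\max v=0$. The function $v$ is concave.

By Lemma 2, every limit $V_0$ of $V$ solves (4) for $P_0$. Evaluating at a maximizing portfolio within a stable gives $g\le\frac12\log(\gamma/4)$. Keeping half of $a$ and buying the best portfolio of the other stable gives
$$g+V_0(a,0)\ge\tfrac12\log(\gamma/4)+\tfrac12V_0(a,0).$$
Hence $V_0(a,0)=0$ for every $a$. If $z_A$ and $z_B$ denote the totals in the stables, (4) now yields $V_0(z)=\log(z_A+z_B/\gamma)$ whenever $z_B\le\gamma z_A$, and symmetrically.

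Let $z$ be a portfolio within stable $A$, and write $h=(h_Aa,h_Bb)$ with $a,b$ portfolios. Feasibility means

$$h_B+(1-\gamma)\sum_i(h_Aa(i)-z(i))^+\le\gamma(1-h_A).\tag{18}$$

By Lemma 2, optimal holdings satisfy $(h_A,h_B)\to(1/2,\gamma/2)$ and $a\le2z+o(1)$. For such totals, uniformly in $a$ and $b$,

$$U(h)=\tfrac12\log(h_Ah_B)+q\Big[\tfrac{1-q}2\big(v(a)+v(b)\big)+\Psi(a(0),b)+\Psi(b(0),a/\gamma^2)+o(1)\Big],\tag{19}$$

where
$$\Psi(u,b)=\frac{1-\delta}2\log(1-u)+\frac\delta6\sum_{l=0}^2\log\big(u+l\varepsilon+\rho\varepsilon\,c^l\cdot b\big).$$

Put $\Psi^*=\frac12[(1-\delta)\log(1-\delta)+\delta\log\delta]$. For the arguments that occur in (19),

$$\Psi(\delta,\cdot)\ge\Psi^*,\qquad\Psi(u,\cdot)\le\tfrac{1-\delta}2\log(1-u)+\tfrac\delta2\log(u+3\varepsilon)\le\Psi^*+2\varepsilon.\tag{20}$$

Also, $\Psi(u,\cdot)$ varies in its second argument by at most $K\rho\varepsilon/(u+\varepsilon)$.

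*Step 2: The purchased spare.* Let $z^*$ maximize $v$, with optimal holdings $(h_Aa^*,h_Bb^*)$. By (18), the holdings $(h_Az,h_Bb^*)$ are attainable from any $z$ in stable $A$. Comparing the two in (19), and using $v\le0$, gives

$$v(z)\ge-4\varepsilon-\frac{K\rho\varepsilon}{b^*(0)+\varepsilon}-o(1)\qquad\text{whenever }z(0)=\delta.\tag{21}$$

In any optimal trade from stable $A$, we may replace $b$ by a portfolio $b'$ with $b'(0)=\delta$. Therefore

$$\Psi(a(0),b)+\Psi(b(0),a/\gamma^2)\ge\Psi(a(0),b')+\Psi^*+\tfrac12v(b')-o(1).\tag{22}$$

By (21), this implies $\Psi(b(0),a/\gamma^2)\ge\Psi^*-K(\rho+\varepsilon)-o(1)$. By (20), $b(0)\to\delta$ in the iterated limit. In particular, for small parameters, $b(0)\ge\delta/2$ and $b^*(0)\ge\delta/2$. Substituting in (21) and (22) gives, whenever $b'(0)=\delta$,

$$v(b')\ge-K\varepsilon-o(1),\qquad\Psi(a(0),b)\ge\Psi(a(0),b')-K\varepsilon-o(1).\tag{23}$$

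*Step 3: The retained spare and the bet.* Now let $z$ be as in (14), so $z(0)=\varepsilon\xi/2$ and $a(0)\le\varepsilon\xi+o(1)$. Suppose $a(0)\le\varepsilon(\xi-2\tau)$ for a fixed $\tau\in(0,1/2)$. Raise $a(0)$ to $\varepsilon(\xi-\tau)$ and reduce the horse weights proportionally. This is feasible by (18) when $q$ is small.

The change moves $a$ toward a portfolio whose spare has weight $\delta$. By concavity and (23), $v(a)$ falls by at most $K\varepsilon+o(1)$. The second $\Psi$ term in (19) changes by at most $K\varepsilon$. The first rises by at least
$$\frac\delta6\log\frac{\xi-\tau}{\xi-2\tau}-K\varepsilon.$$
This contradicts optimality for small $\varepsilon$. Thus $a(0)/\varepsilon\to\xi$ as $q\to0$ and then $s_0\to0$.

Take these two limits in the second inequality of (23), divide by $\rho$, and let $\rho\to0$. Every limiting $b$ has $b(0)=\delta$ and puts its remaining weight on maximizers of (17). So the purchased spare tends to $\sigma=\gamma\delta/2$ for every $\xi$. At $\xi=\xi_j$, the holding of horse $j$ tends to $\gamma(1-\delta)/2$, and the other horse holdings in stable $B$ tend to zero.

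Conditions (15) and (16) therefore hold for suitable parameters, and by symmetry they hold for both stables. Apply Lemma 4 and let $\delta\to0$ to get $\underline r\ge\log(k/2)\ge\log((m-3)/4)$. □

In this construction the investor can bet on only half of the assets in any period. For small costs, Theorem 1 allows a choice among almost all of them, which closes the gap with Theorem 2.

*Theorem 5:* As $m\to\infty$,

$$\log\frac m2-O(m^{-1/2})\le\liminf_{\lambda\downarrow0}\underline r(m,\lambda)\le\limsup_{\lambda\downarrow0}\overline r(m,\lambda)\le\log\frac m2+O(m^{-1/6}).$$

*Proof:* The upper bound follows from (8). For the lower bound, take $G=\lfloor\sqrt m\rfloor$ groups $A_1,\dots,A_G$, each with $k=\lfloor(m-1)/G\rfloor-4$ horses. Give group $g$ a separate spare $\mu_g$. For $i\in A_g$, let $\mu(i)=\mu_g$, and let $N(i)$ consist of the $d=(G-1)k=m-O(\sqrt m)$ horses outside $A_g$. Number these horses $1,\dots,d$, and write $b^g_l$ for their weights in a portfolio $b$. Write $b(A_g)$ for the total weight of group $g$.

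Put $\sigma=\delta/(12d^2G)$, $s_0=\sigma/d$, and $T_0=\frac12-\delta$. Let $\ell$ be the affine function with $\ell(1)=T_0$ and $\ell(1+\delta)=dT_0$. Define

$$\chi_g(b)=\sum_l l^2b_l^g+2d\Big(\ell\big(\theta b(\mu_g)/s_0\big)-\sum_l l\,b_l^g\Big)^+.$$

For small $\kappa>0$, let $C_\theta$ consist of the portfolios such that, for every $g$,

$$b(\mu_g)\le\sigma,\qquad b(A_g)+\tfrac12b(\mu_g)-\sum_{g'\ne g}b(\mu_{g'})+\kappa\chi_g(b)\le\tfrac12+\delta.\tag{24}$$

These are $3G$ linear inequalities, which can be made homogeneous using $|b|=1$ and then rescaled. The laws of Theorem 1 therefore use $Gk+G+3G+1\le m$ assets.

Take $z$ as in (14), with $i\in A_g$. For $j\in N(i)$, let $b^{(j)}$ put weight $s$ on $\mu_g$ and weight $\sigma$ on each other spare. Let it divide the rest between $i$ and $j$ so that the second constraint in (24) is tight for $g$. For small $\kappa$, this portfolio is unique, is continuous in $(\theta,\xi)$, and belongs to $C_\theta$. Its weight on $j$ is $T+O(\kappa)$, where
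$$T=T_0-s/2-2(G-1)\sigma,\qquad0\le T_0-T\le2G\sigma.$$

Let $b\in C_\theta$ satisfy $\|b-z\|\le\|b^{(j)}-z\|$ for every $j$. Let $D(b)$ be the sum of the slack in the second constraint for $g$ and the nonnegative quantity
$$b(A_g)-b(i)+\tfrac12|b(\mu_g)-s|+\sum_{g'\ne g}(\sigma-b(\mu_{g'})).$$
Then
$$1-\tfrac12\|b-z\|\le b(i)+\min\{b(\mu_g),s\}=\tfrac12+\delta+\tfrac s2+(G-1)\sigma-D(b)-\kappa\chi_g(b).$$
For $b^{(j)}$, equality holds and $D=0$. Hence

$$D(b)+\kappa\chi_g(b)\le\kappa\chi_g(b^{(j)}).\tag{25}$$

Let $\kappa\to0$, and pass to limits of $b$ and $b^{(j)}$. By (25), $D(b)=0$ and $\chi_g(b)\le\chi_g(b^{(j)})$. In particular, $b(\mu_g)=s$, every other spare has weight $\sigma$, and $\sum_lb_l^g=T$.

Choose $\xi_{ij}$ so that $\ell(\xi_{ij})=jT_0$. At this phase,
$$\chi_g(b)\ge\sum_ll^2b_l^g+2j\Big(jT-\sum_ll\,b_l^g\Big)=j^2T+\sum_l(l-j)^2b_l^g,$$
whereas $\chi_g(b^{(j)})=j^2T+2dj(T_0-T)$. Therefore
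$$\sum_{l\ne j}b_l^g\le4d^2G\sigma=\delta/3,\qquad b_j^g\ge\tfrac12-\tfrac32\delta.$$

By compactness, we can fix $\kappa>0$ so that all the portfolios $b$ considered above satisfy (15) and (16) with $\gamma=1$. Now let $\epsilon\to0$ in Theorem 1, with $\lambda\le\min\{\lambda_0,\epsilon\}$. By (5) and the continuity of $b^{(j)}$, every limit of optimal holdings is such a portfolio $b$. So there is a family of laws that satisfies (15) and (16) for all sufficiently small $\lambda$.

Lemma 4 gives $\liminf_{\lambda\downarrow0}\underline r\ge\log((1-8\delta)d/2)$. Let $\delta\to0$. □

## V. Conclusion

Without costs, horse races are the worst case for universal investment. With proportional costs they are far from it. Against growth optimal policies chosen in hindsight, the regret is logarithmic on horse race sequences and in two-asset markets. It is linear in general markets with three or more assets, at every cost level.

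With many assets, the regret per period is within $\log4+o(1)$ of the bound $\log m$ that holds against an investor who knows the future. For small costs the difference is $\log2+o(1)$. This one bit has a simple source. A growth optimal investor can repeatedly move half of the wealth to an almost arbitrary new asset, but by (9) cannot sustain more.

Several questions remain. For a fixed cost and large $m$, our bounds place the per-period wealth ratio between about $m/4$ and $(1+\lambda)m/2$, and we have not determined the constant. The three-asset bound is positive but not explicit. The lower bounds use specially constructed laws, a parameter chosen with unbounded precision, and sequences in which assets can become worthless. They leave open how much hindsight is worth for narrower families, such as lognormal laws. They also do not prevent an investor from learning the optimal policy when the market really is i.i.d.

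## References

[1] J. L. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, vol. 35, pp. 917–926, 1956.

[2] L. Breiman, "Optimal gambling systems for favorable games," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961, pp. 65–78.

[3] P. H. Algoet and T. M. Cover, "Asymptotic optimality and asymptotic equipartition properties of log-optimum investment," *Ann. Probab.*, vol. 16, no. 2, pp. 876–898, 1988.

[4] T. M. Cover, "Universal portfolios," *Math. Finance*, vol. 1, no. 1, pp. 1–29, 1991.

[5] E. Ordentlich and T. M. Cover, "The cost of achieving the best portfolio in hindsight," *Math. Oper. Res.*, vol. 23, no. 4, pp. 960–982, 1998.

[6] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, vol. 35, pp. 193–205, 1999.

[7] G. N. Iyengar and T. M. Cover, "Growth optimal investment in horse race markets with costs," *IEEE Trans. Inform. Theory*, vol. 46, no. 7, pp. 2675–2683, 2000.

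[8] G. Iyengar, "Universal investment in markets with transaction costs," *Math. Finance*, vol. 15, no. 2, pp. 359–371, 2005.

[9] S. Tunc, M. A. Donmez, and S. S. Kozat, "Optimal investment under transaction costs," arXiv:1203.4153, 2012.

[10] L. Györfi and I. Vajda, "Growth optimal investment with transaction costs," in *Proc. Int. Conf. Algorithmic Learning Theory*, 2008.

[11] J. Palczewski and Ł. Stettner, "Growth-optimal portfolios under transaction costs," *Appl. Math. (Warsaw)*, vol. 35, pp. 1–31, 2008.

[12] D. Jelito and Ł. Stettner, "Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log Lévy asset prices," arXiv:2608.18676, 2026.

[13] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Econ. Theory*, vol. 40, pp. 26–39, 1986.

[14] T.-Y. Li and J. A. Yorke, "Period three implies chaos," *Amer. Math. Monthly*, vol. 82, pp. 985–992, 1975.

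[15] E. Jouini and H. Kallal, "Martingales and arbitrage in securities markets with transaction costs," *J. Econ. Theory*, vol. 66, pp. 178–197, 1995.
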